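# Stable Rank Sets the Exponent of Size-Free Sample Complexity in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable rank normalization (SRN) gives every layer of a network spectral norm one and stable rank at most $r$. We ask how much generalization these two constraints guarantee when nothing else is bounded. Published bounds on the number of samples needed for accuracy $\epsilon$ either grow with the depth or are exponential in $1/\epsilon^2$. We prove that
$$\epsilon^{-\max(2,\lfloor r\rfloor)-o(1)}$$
samples suffice for every depth, width and input dimension, and for all 1-Lipschitz coordinatewise activations. The bound only needs the running average of the stable ranks to be at most $r$. For that class the exponent is exact at every non-integer $r$, so it is a step function of $r$. When each layer is constrained separately, we determine the exponent to within one. We also find the logarithm of the sample complexity, up to absolute constants, when only the first $d$ layers have bounded stable rank. The results follow from a geometric fact: many SRN layers compress any bounded input set to covering dimension essentially $\lfloor r\rfloor$, even if all the weight matrices have full rank.

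## 1 Introduction

Sanyal, Torr and Dokania (2020) introduced SRN to control two quantities that occur in the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018): a) the product of the spectral norms, and b) the sum of the stable ranks. They observed less memorization than with spectral normalization (SN; Miyato et al., 2018), in networks with up to 110 layers. They expected low stable rank to act much like low rank.

The bounds that motivated SRN do not confirm this expectation at large depth. If the first layer has *rank* $k$, the network is a Lipschitz function of $k$ linear features. Its sample complexity is then polynomial in $1/\epsilon$, however many layers follow. If the first layer only has *stable rank* $r$, the corresponding bound is exponential in $r/\epsilon^2$ (Magen and Shamir, 2023). The polynomial bounds that use the stable ranks of all layers diverge as the depth grows.

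We show that stable rank does act like rank once it is imposed on about $\log(1/\epsilon)$ layers. To our knowledge, no published bound for general $r$ is both polynomial in $1/\epsilon$ and independent of the size of the network.

**Contributions**

- An upper bound with exponent $\max(2,\lfloor r\rfloor)$ for networks of unlimited size, with lower bounds for ReLU networks (Theorem 1).
- The transition from exponential to polynomial sample complexity as more layers are normalized (Theorem 2).
- A sharp bound on the dimension of deep representations, valid for arbitrary 1-Lipschitz nonlinearities (Theorem 3).

## 2 Background and Intuitions

Throughout, $\mathbb B$ is a Euclidean unit ball, $r\ge1$ is real, and
$$k=\lfloor r\rfloor,\qquad \kappa=\max(2,k).$$
Unless stated otherwise, $c,C>0$ are absolute constants, and subscripts show any other dependence.

**Neural Networks** Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. On input $x\in\mathbb B$, a *normalized network* computes
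$$a_0=x,\qquad z_i=W_ia_{i-1},\qquad a_i=\phi_i(z_i),\qquad f(x)=a_D\in\mathbb R .$$
Here $\|W_i\|_2\le1$, and $\phi_i$ applies a function from $\mathrm{Lip}$ to each coordinate. Different neurons may use different functions. The depth $D$ and all dimensions are arbitrary.

**Stable Rank** The stable rank of $W\neq0$ is $\mathrm{srank}(W)=\|W\|_F^2/\|W\|_2^2$. Let $g$ be any feedforward network with biases and 1-Lipschitz coordinatewise activations. Centre each neuron at its value on the input $0$, and rescale each layer. This writes
$$\frac{g(x)-g(0)}{\prod_i\|W_i\|_2}$$
as a normalized network whose squared Frobenius norms are the stable ranks of $g$. We therefore state all constraints in terms of $\|W_i\|_F^2$. ReLU networks are allowed biases.

**Definition.** We consider three classes of normalized networks:

- $\mathcal F_r$: $\|W_i\|_F^2\le r$ for every $i$. This is what SRN enforces.
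- $\mathcal A_r$: $\sum_{i\le\ell}\|W_i\|_F^2\le r\ell$ for every $\ell\le D$. This constrains only sums of stable ranks.
- $\mathcal F_{r,d}$: $\|W_i\|_F^2\le r$ for $i\le d$. The later layers use SN alone.

The first class is contained in the other two. In each class we may increase the depth by appending $1\times1$ identity layers.

**Sample Complexity** With independent uniform signs $s_j$, set
$$\mathcal R_m(\mathcal F)=\sup_{x_1,\dots,x_m\in\mathbb B}\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{j=1}^m s_jf(x_j),$$
where the input dimension is unrestricted. As in Shamir (2026), the sample complexity $N(\mathcal F,\epsilon)$ is the least $m_0$ such that $\mathcal R_m(\mathcal F)\le\epsilon$ for all $m\ge m_0$.

**Covering Numbers** Fix a sample $S=(x_1,\dots,x_m)$. For a map $u$ from $S$ to a normed space, let $\|u\|_S^2=\frac1m\sum_j\|u(x_j)\|^2$. For a class $\mathcal H$ of real functions on $S$, let $\mathrm{Cov}(\mathcal H,t)$ be its covering number at radius $t$ in this norm. Its Gaussian width is
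$$w(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}m^{-1/2}\sum_jg_jh(x_j),$$
with independent standard normal $g_j$.

We use the inequalities of Sudakov and Dudley (see Wainwright, 2019, Chapter 5). If all functions in $\mathcal H$ are bounded by $b$ and $0<t_0\le b$, then
$$\log \mathrm{Cov}(\mathcal H,t)\le \frac{Cw(\mathcal H)^2}{t^2},\qquad
w(\mathcal H)\le Ct_0\sqrt m+C\int_{t_0}^b\sqrt{\log \mathrm{Cov}(\mathcal H,t)}\,dt .\tag{1}$$
The first inequality applies to any bounded subset of a Euclidean space. The Rademacher average of $\mathcal H$ on $S$ is at most $Cw(\mathcal H)/\sqrt m$.

## 3 Why Should Stable Rank Be a Dimension?

**Known bounds grow with depth or are exponential** The table specializes earlier results to unit spectral norms, stable ranks at most $r$, depth $D$ and width $h$. The first two rows concern ReLU networks without biases.

| Source | Sufficient number of samples |
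|---|---|
| Neyshabur et al. (2018) | $\tilde O(D^3hr/\epsilon^2)$ |
| Golowich et al. (2018) | $O(Dr^D/\epsilon^2)$ |
| Shamir (2026) | $\tilde O(Dr^2/\epsilon^4)$ |
| Magen and Shamir (2023) | $\exp(\tilde O(r/\epsilon^2))$ |
| Theorem 1 | $\epsilon^{-\kappa-o(1)}$ |

Golowich et al. (2018) and Sellke (2023) also give bounds without an explicit depth factor. Those bounds involve the *product* of the stable ranks. A bounded product forces most layers to have stable rank near one.

**A layer can preserve only $\lfloor r\rfloor$ directions** Suppose $\|W\|_2\le1$ and $\|W\|_F^2\le r$. Then $\sigma_{k+1}(W)^2\le r/(k+1)$. Let $E$ be the span of the top $k$ right singular vectors, or the whole domain if its dimension is smaller. For every $a$,
$$\|Wa\|^2\le\|a\|^2-\theta\,\mathrm{dist}(a,E)^2,\qquad \theta=1-\frac r{k+1}>0. \tag{2}$$
These losses telescope along the network. Hence the difference between two trajectories is close to a fixed $k$-dimensional subspace at most layers. The exceptional layers depend on the trajectories, but a few layers suffice to catch all of them. Repeating this argument at smaller scales gives a dimension bound.

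**Later layers add little** Once the representation has dimension about $k$, all later layers together form one Lipschitz function on it. Such functions have entropy about $\epsilon^{-k}$. We show that the earlier layers cost only $\epsilon^{-2-o(1)}$.

**Where the ideas come from** Golowich et al. (2018) split a deep network into a shallow network and a univariate Lipschitz function, by finding a layer of nearly rank one. Magen and Shamir (2023) use a multivariate split after the first layer. In our setting no weight matrix need be close to rank $k$, so the low dimension has to be found in the representation. Shamir (2026) uses telescoping norm losses to control compression errors. Repeated covering at decreasing scales is a classical way to bound the dimension of an attractor (Douady and Oesterlé, 1980). Our lower bound is a discrete sweeping process in the sense of Moreau (1977).

## 4 Size-Free Sample Complexity

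**The Problem Statement** For fixed $r$, find the growth of the sample complexity as $\epsilon\to0$ when depth, width and input dimension are all unrestricted.

**The Solution** All proofs are in Appendix A. Every lower bound holds already for ReLU networks.

**Theorem 1.** *Let $r\ge1$ and $0<\epsilon<1$.*

*a) For every $\eta>0$,*
$$N(\mathcal F_r,\epsilon)\le N(\mathcal A_r,\epsilon)\le C_{r,\eta}\,\epsilon^{-\kappa-\eta}.$$

*b) If $r$ is not an integer, then $N(\mathcal A_r,\epsilon)\ge(100\epsilon)^{-\kappa}$. Hence $N(\mathcal A_r,\epsilon)=\epsilon^{-\kappa+o(1)}$.*

*c) For every $r$, $N(\mathcal F_r,\epsilon)\ge(100\epsilon)^{-\max(2,k-1)}$.*

For example, average stable ranks $5.01$ and $5.99$ both give exponent $5$, while $6.01$ gives exponent $6$. Part c) shows that any bound independent of depth must be exponential in $r$.

**How Many Layers Must Be Normalized?** The next result is uniform in all three parameters.

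**Theorem 2.** *Let $r\ge1$, $d\ge1$ and $0<\epsilon\le10^{-4}$. Put $H=\min_{\ell\in\{1,\dots,d\}}\ell\,\epsilon^{-2/\ell}$.*

*a) We have $c\,rH\le\log N(\mathcal F_{r,d},\epsilon)\le C\,rH$.*

*b) For every $\eta>0$, if $d\ge C_{r,\eta}\log(1/\epsilon)$, then*
$$(100\epsilon)^{-\kappa}\le N(\mathcal F_{r,d},\epsilon)\le C_{r,\eta}\,\epsilon^{-\kappa-\eta}.$$

One SRN layer gives $\exp(\Theta(r/\epsilon^2))$, which agrees with Magen and Shamir (2023) up to a logarithm in the exponent. Two layers give $\exp(\Theta(r/\epsilon))$, and three give $\exp(\Theta(r/\epsilon^{2/3}))$. At $d=\lceil\log(1/\epsilon)\rceil$ the sample complexity is $\epsilon^{-\Theta(r)}$. In particular, $N(\mathcal F_r,\epsilon)\le\epsilon^{-Cr}$ with an absolute constant $C$. Part b) gives the exact exponent for all $r$, including integers.

**The Dimension of Deep Representations** Both upper bounds rest on the following statement. Its nonlinear maps need not act coordinatewise.

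**Theorem 3.** *Consider compositions $F$ of 1-Lipschitz maps between Euclidean spaces, at least $d$ of which are linear maps with $\|W\|_F^2\le r$. For $0<\epsilon<1$, let $M_d(\epsilon)$ be the supremum over such $F$ of the number of $\epsilon$-balls needed to cover $F(\mathbb B)$.*

*a) We have $\log M_d(\epsilon)\le Crd\,\epsilon^{-2/d}$.*

*b) For every $\eta>0$, if $d\ge C_{r,\eta}\log(2/\epsilon)$, then $M_d(\epsilon)\le C_{r,\eta}\,\epsilon^{-k-\eta}$.*

A linear example explains the floor. Let $W$ be diagonal, with $k$ entries equal to one and further entries whose squares sum to $r-k$. Then $W^d\mathbb B$ converges to a $k$-dimensional ball, so the exponent $k$ cannot be lowered. A nonlinearity can move a direction into the preserved subspace, and can do so differently for different inputs. Theorem 3 says that this freedom does not increase the dimension.

## 5 Consequences for Generalization Behaviour

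Theorem 1 gives $\mathcal R_m:=\mathcal R_m(\mathcal A_r)\le m^{-1/\kappa+o(1)}$. We apply this to the three settings tested by Sanyal et al.

**Classification** Fix a margin $\gamma>0$. By the standard margin inequality (Mohri et al., 2018, Theorem 5.8), with probability at least $1-\delta$ over an i.i.d. sample, every $f\in\mathcal A_r$ satisfies
$$\Pr[yf(x)\le0]\le\frac1m\sum_{j=1}^m\mathbf 1[y_jf(x_j)\le\gamma]+\frac{2\mathcal R_m}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Shattering** Give any $m$ inputs independent uniform binary labels. Suppose that, with probability $p$, some $f\in\mathcal A_r$ fits them all with margin $\gamma$. The class contains zero, so $p\gamma\le\mathcal R_m$. Thus SRN networks of unlimited size can memorize at most $\gamma^{-\kappa-o(1)}$ random labels with constant probability.

**GAN Discriminators** Let $\mu$ be a distribution on $\mathbb B$, and let $\mu_m$ be its empirical measure. Symmetrization gives
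$$\mathbb E\sup_{f\in\mathcal A_r}\Big|\int f\,d\mu-\int f\,d\mu_m\Big|\le2\mathcal R_m .$$
So the distance defined by SRN discriminators converges at a polynomial rate in any data dimension. With SN alone, letting $n\to\infty$ in Lemma 5 shows that the Rademacher complexity is at least $1/100$ for every $m$.

## 6 Conclusion

Spectral norm and stable rank together give polynomial sample complexity with no restriction on network size, and the stable rank appears as the exponent. That exponent is exact for $\mathcal A_r$ at non-integer $r$, and for $\mathcal F_{r,d}$ at large $d$.

For $\mathcal F_r$ with $r\ge3$, we only prove that the exponent lies between $\lfloor r\rfloor-1$ and $\lfloor r\rfloor$. Closing this gap remains open. The results are worst-case statements about feedforward networks, with accuracy measured relative to the product of spectral norms. At moderate depth and large $r$, the bound of Shamir (2026) is smaller.

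## References

- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 290, 1980.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
- T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26, 1977.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
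- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- A. Sanyal, P. H. Torr and P. K. Dokania. Stable rank normalization for improved generalization in neural networks and GANs. ICLR, 2020. arXiv:1906.04659.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A Technical Proofs

Sections A.1 and A.2 deduce Theorems 1 and 2 from Theorem 3 and two auxiliary lemmas. Those three results are proved independently in Sections A.3 and A.4.

### A.1 Proof of Theorem 1 (Main Theorem)

**Proof for Case (a).** In this part, constants may depend on $r$ and $\eta$. Put $r'=(r+k+1)/2$, so that $r<r'<k+1$. For a network in $\mathcal A_r$, at least $(1-r/r')\ell_0$ of its first $\ell_0$ layers satisfy $\|W_i\|_F^2\le r'$.

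Fix $0<t<1$ and apply Theorem 3(b) with $r'$. There is an $\ell_0\le C\log(2/t)$, the same for all networks in $\mathcal A_r$, such that $z_{\ell_0}(\mathbb B)$ is covered by $Ct^{-k-\eta}$ balls of radius $t$.

Apply Lemma 4 with
$$L=\lceil6/\eta\rceil,\qquad \ell=\ell_0+L-1,\qquad R=r\ell.$$
Rescale $t$ by the constant $2L+3$, and absorb powers of $\log(2/t)$ into $t^{-\eta}$. On every sample of size $m$ this gives
$$\log\mathrm{Cov}(\mathcal A_r,t)\le Ct^{-p}\log^C(3m),\qquad p=\kappa+2\eta>2 .$$
Use Dudley's inequality (1) with $t_0$ a small constant multiple of $\epsilon$. Then
$$\mathcal R_m(\mathcal A_r)\le\frac\epsilon2+Cm^{-1/2}\epsilon^{1-p/2}\log^C(3m).$$
The right side is at most $\epsilon$ for all $m\ge C'\epsilon^{-p-\eta}$. Replacing $\eta$ by $\eta/3$ proves (a). The argument used the Frobenius norms of only the first $C\log(2/\epsilon)$ layers.

**Proof for Cases (b) and (c).** Linear predictors on orthonormal inputs give $\mathcal R_m\ge m^{-1/2}$. Hence all our classes have $N\ge\epsilon^{-2}$, which settles the cases with exponent two.

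If a class contains the functions $f_s$ of Lemma 5 in input dimension $n$, then
$$\mathcal R_m\ge\mathbb E\,\frac1m\sum_js_j\big(f_s(x_j)-c_j\big)\ge\frac{m^{-1/n}}{100},
\qquad\text{so}\qquad N\ge(100\epsilon)^{-n}.\tag{3}$$
For (c), take $n=k-1$. All stable ranks are then at most $k\le r$.

For (b), take $n=k$. Suppose $f_s$ has $D_1$ layers. Each has stable rank at most $k+1$. Precede them by $\lceil D_1/(r-k)\rceil$ identity layers on $\mathbb R^k$, which ReLU neurons with bias one implement on $\mathbb B$. The function is unchanged, and every running average is now at most $r$. ∎

### A.2 Proof of Theorem 2

**Upper bound in Case (a).** Let $\ell$ attain the minimum defining $H$, and put $t=\epsilon/10$. By Theorem 3(a), $z_\ell(\mathbb B)$ is covered by $e^{CrH}$ balls of radius $t$. Since $H\ge\max(\ell,2\log(1/\epsilon))$, Lemma 4 with $L=1$ and $R=r$ gives
$$\log\mathrm{Cov}(\mathcal F_{r,d},\epsilon/2)\le e^{CrH}\log^C(3m)\le e^{C'rH}\sqrt m .$$
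The cover elements may be clipped to $[-1,1]$. A family of $Q$ such functions has Rademacher average at most $\sqrt{2\log Q/m}$. Therefore
$$\mathcal R_m\le\epsilon/2+\big(2e^{C'rH}m^{-1/2}\big)^{1/2}.$$
This is at most $\epsilon$ for all $m\ge e^{C''rH}$.

**Lower bound in Case (a).** Fix $n\ge1$. Let each of the first $d$ layers multiply vectors in $\mathbb R^n$ by $\min(1,\sqrt{r/n})$. Together they multiply by $\rho=\min(1,r/n)^{d/2}$. Follow them by $\rho f_s(\cdot/\rho)$, which has the same weight matrices as the network $f_s$ of Lemma 5. As in (3),
$$N(\mathcal F_{r,d},\epsilon)\ge\Big(\frac{\rho}{100\epsilon}\Big)^n.\tag{4}$$
Write $A=\epsilon^{-2/d}$ and $K=200^2$.

If $A>K$, take $n=\lfloor rA/K\rfloor\ge rA/(2K)$. Then $\rho\ge(K/A)^{d/2}=200^d\epsilon$. Hence $\log N\ge nd\log2\ge c\,rdA\ge c\,rH$.

If $A\le K$, the choice $\ell=\min(d,\lceil\log(1/\epsilon)\rceil)$ shows that $H\le C\log(1/\epsilon)$. Take $n=k\ge r/2$, so that $\rho=1$. Since $\epsilon\le10^{-4}$, (4) gives $\log N\ge\frac r4\log(1/\epsilon)\ge c\,rH$.

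**Proof for Case (b).** The lower bound is (4) with $n=k$, together with $N\ge\epsilon^{-2}$. The upper bound follows from the proof of Theorem 1(a), which uses the Frobenius norms of only the first $C_{r,\eta}\log(2/\epsilon)$ layers. ∎

### A.3 Proof of Theorem 3

Call the linear maps with $\|W\|_F^2\le r$ *marked*. Given an input ball of radius $\rho$, follow its centre through the composition. If the centre enters a map $\phi$ at the point $u$, replace $\phi$ by
$$v\longmapsto\frac{\phi(u+\rho v)-\phi(u)}{\rho}.$$
The new map is 1-Lipschitz and fixes zero. Linear maps are unchanged. We may therefore assume that every map fixes zero. It also follows that the image of any ball of radius $\rho$ is covered by $M_d(\delta)$ balls of radius $\rho\delta$. Hence
$$M_{d+d'}(\delta\delta')\le M_d(\delta)\,M_{d'}(\delta').\tag{5}$$
By definition, $M_d$ is nonincreasing in $d$.

**Proof for Case (a).** The maps before a marked map $W$ keep points in the unit ball. The set $W\mathbb B$ has Gaussian width $\mathbb E\|W^\top g\|\le\sqrt r$. Sudakov's inequality covers it by $e^{Cr/\delta^2}$ balls of radius $\delta$, and later maps do not enlarge these balls. Thus $M_1(\delta)\le e^{Cr/\delta^2}$. Apply (5) repeatedly with $\delta=\epsilon^{1/d}$.

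**Proof for Case (b).** Fix $0<\delta<1/6$. With $\theta$ as in (2), put
$$d_1=\lceil\log_2(1/\delta)\rceil,\qquad d_2=\lceil2/(\theta\delta^2)\rceil .$$
We claim that
$$M_{d_1+d_2}(3\delta)\le Cr\log(1/\delta)\,(3/\delta)^k.\tag{6}$$

After $d_1$ marked maps, the image of $\mathbb B$ has a $\delta$-cover $Z$ with $|Z|\le M_1(1/2)^{d_1}\le e^{Crd_1}$. Projecting the centres onto the unit ball, we may assume $Z\subset\mathbb B$.

Let $W_1,\dots,W_{d_2}$ now denote the next marked maps, with subspaces $E_i$ as in (2). For $z\in Z$, let $v_i(z)$ be the input to $W_i$ along the trajectory from $z$. No map increases the norm, so summing (2) gives
$$\sum_{i=1}^{d_2}\mathrm{dist}(v_i(z),E_i)^2\le1/\theta .$$
Say that $i$ *catches* $z$ if this distance is at most $\delta$. Each $z$ is caught by at least half of the indices. By averaging, for any subset of $Z$, some index catches at least half of that subset. Choosing greedily, we find at most $1+\log_2|Z|\le Cr\log(1/\delta)$ indices that together catch all of $Z$.

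For each chosen $i$, take a $\delta$-net of the unit ball of $E_i$ with at most $(3/\delta)^k$ points. The trajectory of any input stays within $\delta$ of the trajectory of some $z\in Z$. At a chosen index that catches $z$, it is therefore within $3\delta$ of a net point. Sending the net points through the remaining maps proves (6).

Choose $\delta=\delta(r,\eta)$ so small that the right side of (6) is at most $(3\delta)^{-k-\eta}$. Let $j$ be the least integer with $(3\delta)^j\le\epsilon$. By (5),
$$M_{j(d_1+d_2)}(\epsilon)\le(3\delta)^{-j(k+\eta)}\le(3\delta\epsilon)^{-k-\eta}.$$
Finally, $j(d_1+d_2)\le C_{r,\eta}\log(2/\epsilon)$. ∎

### A.4 Auxiliary Lemmas

The first lemma turns a cover of each network's representation into a cover of the whole class. Its proof combines layerwise covering (Bartlett et al., 2017), peeling (Neyshabur et al., 2015), and the Lipschitz composition estimate of Golowich et al. (2018). Peeling through all $\ell$ layers would cost $R^\ell$. We avoid this by recording the leading singular coordinates of each layer. The remaining coordinates forget their past quickly, so only $L$ layers are ever peeled.

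**Lemma 4.** *Let $\ell\ge L\ge1$ be integers, $R\ge1$ and $0<t<1$. Let $\mathcal F$ be a class of normalized networks. Suppose that each has $\|W_i\|_F^2\le R$ for $i\le\ell$, and that its image $z_{\ell-L+1}(\mathbb B)$ is covered by $M$ balls of radius $t$. Then, on every sample of size $m$,*
$$\log\mathrm{Cov}\big(\mathcal F,(2L+3)t\big)\le M\log(3/t)+\big(2\ell R\log 3m\big)^{CL}\,t^{-2-6/L}.$$

*Proof.* Set
$$\delta=\frac t{2\ell},\qquad q=\lceil4R\delta^{-2/L}\rceil,\qquad \tau=\tfrac12\delta^{1/L}.$$
Add zero neurons so that each of the first $\ell$ layers has at least $q$ neurons.

**Codes.** For $i\le\ell$, let the columns of $U_i$ be the top $q$ left singular vectors of $W_i$. Put
$$T_i=(I-U_iU_i^\top)W_i,\qquad y_i=U_i^\top z_i .$$
Then $\|T_i\|_2\le\sqrt{R/q}\le\tau$, $\|T_i\|_F^2\le R$, $\|y_i\|\le1$, and $a_i=\phi_i(U_iy_i+T_ia_{i-1})$.

A *code* is a map $\hat y_i$ from the sample to the unit ball of $\mathbb R^q$. Given codes, define
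$$\hat a_0=x,\qquad\hat a_i=\phi_i(U_i\hat y_i+T_i\hat a_{i-1}).\tag{7}$$
Since $\tau\le1/2$, we have $\|\hat a_i\|\le2$ pointwise. For $i\ge L$, obtain $a_i^\circ$ by running the last $L$ steps of (7) from $0$ in place of $\hat a_{i-L}$. For $i<L$, put $a_i^\circ=\hat a_i$. Pointwise,
$$\|\hat a_i-a_i^\circ\|\le2\tau^L\le\delta .\tag{8}$$

**Peeling.** Fix $i\le\ell$ and codes $\hat y_1,\dots,\hat y_{i-1}$. Let $\mathcal C_0$ be the convex hull of the functions $\langle v,x\rangle$ and $\langle v,\hat y_j(x)\rangle$, where $j<i$ and $\|v\|\le1$. Define
$$\mathcal C_{s+1}=\mathrm{conv}\{\psi\circ h:\ \psi\in\mathrm{Lip},\ h\in\mathcal C_0+\mathcal C_s\}.$$
These classes depend only on the sample and the fixed codes. They are convex, symmetric and increasing in $s$, and functions in $\mathcal C_s$ are bounded by $s+1$. Also $w(\mathcal C_0)\le\ell$, because $\mathcal C_0$ is generated by at most $\ell$ symmetric linear classes, each of width at most one.

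Suppose the functions in a class $\mathcal H$ are bounded by $b$. For $u\le b$, the restrictions of $\mathrm{Lip}$ to $[-b,b]$ have a uniform $u$-cover of size $e^{Cb/u}$, given by piecewise linear functions on a grid. Sudakov's inequality then yields
$$\log\mathrm{Cov}(\mathrm{Lip}\circ\mathcal H,2u)\le C\big(w(\mathcal H)+b\big)^2/u^2 .$$
Dudley's inequality with $t_0=b/\sqrt m$ gives $w(\mathrm{Lip}\circ\mathcal H)\le C(w(\mathcal H)+b)\log3m$. Width is additive under sums of classes and unchanged by convex hulls. By induction,
$$w(\mathcal C_L)\le\ell\,(C\log3m)^L.\tag{9}$$

Now suppose that a vector-valued map $a$ satisfies $\langle v,a\rangle\in K\|v\|\,\mathcal C_s$ for all $v$. Fix $j<i$, and let $u_p$ and $t_p$ be the $p$-th rows of $U_j$ and $T_j$. Coordinate $p$ of $U_j\hat y_j+T_ja$ lies in $\beta_p(\mathcal C_0+\mathcal C_s)$, where
$$\beta_p^2=\|u_p\|^2+K^2\|t_p\|^2,\qquad\sum_p\beta_p^2\le q+RK^2 .$$
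The set $\mathrm{Lip}$ is closed under $\psi\mapsto\psi(\beta\,\cdot)/\beta$ for $\beta>0$. So coordinate $p$ of $a^+=\phi_j(U_j\hat y_j+T_ja)$ lies in $\beta_p\mathcal C_{s+1}$. By convexity, symmetry and Cauchy–Schwarz,
$$\langle v,a^+\rangle\in\sqrt{q+RK^2}\,\|v\|\,\mathcal C_{s+1}\qquad\text{for all }v.$$

Both $a=x$ and $a=0$ satisfy the hypothesis with $s=0$ and $K=1$. After $s$ steps we have $K^2\le q(2R)^s$. The map $a_{i-1}^\circ$ is reached in at most $L$ steps, and the rows of $U_i^\top W_i$ have norm at most one. Hence
$$\text{each coordinate of }U_i^\top W_ia^\circ_{i-1}\text{ lies in }\sqrt{q(2R)^L}\;\mathcal C_L.\tag{10}$$

**Choosing the codes.** For each sequence of earlier codes, fix a minimal $(\delta/\sqrt q)$-cover of the class in (10). Given a network, approximate the $q$ coordinates in (10) by elements of this cover, and call the result $\tilde y_i$. Let $\hat y_i$ be its pointwise projection onto the unit ball.

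By (1) and (9), the logarithm of the number of possible sequences $(\hat y_1,\dots,\hat y_\ell)$ is at most
$$C\ell\,q^3(2R)^L\,\ell^2(C\log3m)^{2L}\,\delta^{-2}\le(2\ell R\log3m)^{C'L}\,t^{-2-6/L}.\tag{11}$$

To bound the error, let $e_0=0$ and
$$e_i=\|U_i(\hat y_i-y_i)+T_i(\hat a_{i-1}-a_{i-1})\|_S .$$
The two summands are orthogonal at every sample point. Thus $e_i$ bounds both $\|\hat y_i-y_i\|_S$ and $\|\hat a_i-a_i\|_S$. Since $y_i$ lies in the unit ball, replacing $\hat y_i$ by $\tilde y_i$ can only increase $e_i$. By (8), $\|\tilde y_i-U_i^\top W_i\hat a_{i-1}\|_S\le2\delta$. Therefore
$$e_i\le\|W_i(\hat a_{i-1}-a_{i-1})\|_S+2\delta\le e_{i-1}+2\delta ,$$
and $e_i\le t$ for all $i\le\ell$.

**Covering the outputs.** Put $Y=(y_{\ell-L+1},\dots,y_\ell)$, and define $\hat Y$ in the same way from the codes. Give $(\mathbb R^q)^L$ the norm that sums the $L$ Euclidean norms.

The last $L$ steps of (7) express $a_\ell^\circ$ as a 1-Lipschitz function of $\hat Y$. The output $f$ is a 1-Lipschitz function of $a_\ell$. Hence some 1-Lipschitz $G:(\mathbb R^q)^L\to\mathbb R$, depending on the network, satisfies
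$$\|f-G(\hat Y)\|_S\le t+\delta\le2t .$$

Next, $Y$ is an $L$-Lipschitz function of $z_{\ell-L+1}$, and $\|\hat Y-Y\|_S\le Lt$. By the covering hypothesis, $\hat Y$ is within $2Lt$ in $\|\cdot\|_S$ of a map taking at most $M$ values. For each code sequence that arises, fix one such map $\bar Y$, and use it for all networks with that sequence. Then
$$\|f-G(\bar Y)\|_S\le(2L+2)t .$$

The function $G(\bar Y)$ is constant on the level sets of $\bar Y$. Clip its values to $[-1,1]$, which does not increase the error, and round them towards zero to multiples of $t$. This adds error at most $t$ and leaves at most $(3/t)^M$ functions for each code sequence. Together with (11), this proves the lemma. ∎

The second lemma moves points inward from a sphere, one at a time, along slightly tilted radii. Each tilt stores one label.

**Lemma 5.** *For integers $n,m\ge1$ there are points $x_1,\dots,x_m$ in the unit ball of $\mathbb R^n$ and numbers $c_1,\dots,c_m$ with the following property. For every $s\in\{\pm1\}^m$ there is a ReLU network $f_s$ with $f_s(0)=0$ such that*
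$$s_j\big(f_s(x_j)-c_j\big)\ge\frac{m^{-1/n}}{100}\qquad(1\le j\le m).$$
*Its weight matrices have spectral norm one and stable rank at most $n+1$.*

*Proof.* The network sends $x$ to $(x,1)\in\mathbb R^{n+1}$, applies finitely many projections onto half-spaces, and outputs the first coordinate.

On a bounded set, the projection onto $\{p:\langle\nu,p\rangle\le b\}$, with $\|\nu\|=1$, equals
$$p\longmapsto O^\top\big(\mathrm{ReLU}(Op+\beta)-\beta\big).$$
Here $O$ is orthogonal with first row $-\nu^\top$, $\beta_1=b$, and the other entries of $\beta$ are large. After merging adjacent affine maps, each weight matrix has orthonormal rows or columns and rank at most $n+1$. It remains to choose the half-spaces.

**The points.** Put $\gamma=m^{-1/n}/4$. Take a maximal $\gamma$-separated subset of the ball of radius $1/2$ in $\mathbb R^n$ that contains $u_0=0$. By comparing volumes, it has at least $(2\gamma)^{-n}\ge m+1$ points. Keep $u_0,\dots,u_m$, and set
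$$v_j=\Big(u_j,\sqrt{1-\|u_j\|^2}\Big),\qquad \rho_j=(1-\|u_j\|^2)^{-1/2},\qquad x_j=\rho_ju_j .$$
The $v_j$ are $\gamma$-separated unit vectors, $\|x_j\|\le1$, and $(x_j,1)=\rho_jv_j$.

**Moving onto the sphere.** While some current radius exceeds one, choose $j$ with the largest current radius $\rho_j$. Project onto
$$\{p:\langle v_j,p\rangle\le\max(1,\rho_j-\gamma^2/2)\}.$$
This moves point $j$ radially inward. It fixes every other point $l$, because
$$\rho_l\langle v_j,v_l\rangle\le\rho_j(1-\gamma^2/2)\le\rho_j-\gamma^2/2 .$$
After finitely many steps, point $j$ is at $v_j$ for every $j$.

**Storing the labels.** Let $\alpha=\gamma/10$. For $j\ge1$, let
$$w_j=\frac{e_1-v_{j1}v_j}{\sqrt{1-v_{j1}^2}},\qquad \nu_j=\cos\alpha\,v_j-s_j\sin\alpha\,w_j ,$$
where $e_1$ is the first basis vector and $v_{j1}=\langle e_1,v_j\rangle$. Put $\nu_0=v_0$. Since $w_j$ is a unit vector orthogonal to $v_j$, each $\nu_j$ is a unit vector within $\alpha$ of $v_j$. Define $p_j(t)=v_j-t\nu_j$ for $0\le t\le1/2$.

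For $l\ne j$, write $\Delta=\|v_j-v_l\|\ge\gamma$. Then
$$\langle\nu_j,v_j-v_l\rangle\ge\Delta^2/2-\alpha\Delta\ge0.4\Delta^2,\qquad\|\nu_j-\nu_l\|\le1.2\Delta .$$
It follows that
$$\langle\nu_j,p_j(t)-p_l(t)\rangle=\langle\nu_j,v_j-v_l\rangle-\frac t2\|\nu_j-\nu_l\|^2\ge0.04\gamma^2.\tag{12}$$

Choose a step $h\le\gamma^2/50$ with $1/(2h)$ an integer. Suppose every point is at $p_j(t)$, with $t+h\le1/2$. For $j=0,\dots,m$ in turn, project onto
$$\{p:\langle\nu_j,p\rangle\le\langle\nu_j,p_j(t)\rangle-h\}.$$
This sends $p_j(t)$ to $p_j(t+h)$. Every other point is at $p_l(t)$ or $p_l(t+h)$. By (12) and $2h\le0.04\gamma^2$, it lies in the half-space and is fixed. Repeating these rounds brings all points to $p_j(1/2)$.

The first coordinate of $p_0(1/2)$ is zero, so $f_s(0)=0$. For $j\ge1$,
$$f_s(x_j)=\big(1-\tfrac12\cos\alpha\big)v_{j1}+\tfrac12s_j\sin\alpha\sqrt{1-v_{j1}^2}.$$
Let $c_j$ be the first term, which does not depend on $s$. Since $|v_{j1}|\le1/2$,
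$$s_j\big(f_s(x_j)-c_j\big)\ge\frac{\sqrt3}4\sin\frac\gamma{10}\ge\frac\gamma{25}=\frac{m^{-1/n}}{100}.\qquad∎$$
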